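# CONVERGENCE OF SHORT STEP FIRST-ORDER INTERIOR POINT ALGORITHMS FOR ANALYTIC OBJECTIVES ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

The Łojasiewicz inequality explains why bounded descent sequences of an analytic function converge. That argument does not reach interior point methods scaled by the logarithmic barrier, for which the boundary is infinitely far away.

This paper studies first-order affine scaling and log-barrier mirror descent under linear constraints. The objective is analytic, or subanalytic with a locally Lipschitz gradient. The steplengths are nonsummable and stay below a constant smaller than $2/L$, where $L$ is a scaled Lipschitz constant of the gradient. We prove that every sequence of iterates that stays in a compact subset of the domain converges to a Karush-Kuhn-Tucker point. No convexity, nondegeneracy or strict complementarity is needed. Each variable is asymptotic to a constant times a product of powers of $t,\ \log t,\ \log\log t,\dots$, where $t$ is the sum of the steplengths. For a convex $C^\infty$ objective the iterates may fail to converge.

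## 1. Introduction.

We consider the linearly constrained problem

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0,
$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $f$ is smooth, possibly nonconvex. The simplest interior point algorithms for (P) follow the steepest descent direction in the metric of the logarithmic barrier. They are the first-order affine scaling method and mirror descent with Burg's entropy. We ask whether their iterates converge.

The steplengths $\lambda_k$ will satisfy $\sup\lambda_k<2/L$, $\sum\lambda_k=+\infty$ and a sufficient decrease test. The iterates will be assumed to stay in a compact subset of the domain of $f$. In this setting our conclusions are the following.

- If $f$ is analytic, or more generally subanalytic with a locally Lipschitz gradient, the whole sequence converges to a Karush-Kuhn-Tucker (KKT) point. The problem may be degenerate, and its KKT points need not be isolated or strictly complementary.
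- For the same objectives, each variable has an asymptotic formula in iterated logarithms of $t_k=\sum_{i<k}\lambda_i$. If the limit is on the boundary, the objective values approach their limit like a positive constant over $t_k$.
- Convexity cannot replace subanalyticity. There is a convex $C^\infty$ objective for which the iterates accumulate on a segment.

The starting point is the method of Bonnans and Gonzaga (1996). They prove the convergence of primal-dual iterates for linear complementarity problems by showing that the large variables follow a descent algorithm for a second function, up to summable perturbations. Their second function is the barrier of the optimal face. It has a single stationary point, so one reduction is enough.

For (P) the second function is not known in advance, and it can be as degenerate as $f$. We therefore need two tools, which may have other uses.

- An approximate Euler identity (§4): where a subanalytic function has the size of a monomial, it is almost homogeneous, with a polynomially small error.
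- A class of perturbed gradient methods that is closed under the reduction (§§5 and 6). Each reduction removes one dimension, so at most $n$ are needed.

Affine scaling is due to Dikin (1967). Its convergence on degenerate linear programs was proved by Tsuchiya (1991) and by Tsuchiya and Muramatsu (1995). Monteiro and Tsuchiya (1998) treat a second-order version for degenerate convex quadratic programs. Some limit on the steps is necessary, since long steps can fail even in linear programming (Mascarenhas (1997)).

Gonzaga and Carlos (1990) studied the first-order method with a line search for convex $f$. They showed under primal nondegeneracy that accumulation points are optimal. Nonconvex objectives are considered by Bonnans and Pola (1997), by Bomze, Mertikopoulos, Schachinger and Staudigl (2019), and by Tseng, Bomze and Schachinger (2011), whose results on iterate convergence concern quadratic $f$.

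For mirror descent, the theorem on iterates of Bauschke, Bolte and Teboulle (2017) needs a kernel that is finite on the boundary. That of Bolte, Sabach, Teboulle and Vaisbourd (2018) needs a kernel defined on the whole space. Both exclude the logarithmic barrier. Recently Chen and So (2026) studied iterate convergence for Shannon's entropy, and De Marchi, Malitsky and Taylor (2026) studied convergence in value for logarithmic barriers. Bolte and Pauwels (2022) obtained nonconvergent mirror descent sequences with a specially built kernel. We know of no earlier convergence theorem for log-barrier iterates that covers all polynomial objectives, even on a box.

The usual tool for analytic objectives proves that the sequence has finite length (Absil, Mahony and Andrews (2005), Attouch, Bolte and Svaiter (2013)). In the barrier metric, a sequence that approaches the boundary has infinite length. We work instead with the ratio of the objective gap to a monomial. This idea has two sources: the local Karmarkar potential of Tsuchiya (1991), and the control function $f/\|x\|^l$ in the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński (2000). Here the monomial has a vector of exponents that must be found, and the construction must be repeated on successive time scales. Iterated logarithms were found in certain gradient flows on quiver representations by Haiden, Katzarkov, Kontsevich and Pandit (2023).

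Section 2 describes the problem and the two steps, and §3 states the results. Section 4 contains two inequalities that do not involve the algorithm. Sections 5 and 6 prove the main theorem, and §7 gives the convex example.

**Conventions.** The vector of ones is $e$, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and logarithms of vectors are taken componentwise. For $x>0$ and a vector $\xi$, however, $x^\xi$ is the scalar $\exp(\xi^T\log x)$. We write $\log_1=\log$ and $\log_{j+1}=\log\log_j$.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. For positive sequences, $a_k\approx b_k$ means that each is $O(\cdot)$ of the other, and $a_k\sim b_k$ means $a_k/b_k\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the sequence under study, but not on the iteration index.

## 2. The problem and the scaled steps.

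Let
$$
F=\{x\mid Ax=b,\ x\ge0\},\qquad F^0=\{x\in F\mid x>0\}.
$$
The objective is defined on an open set $\Gamma\subset\mathbb R^n$. A point $x\in F\cap\Gamma$ is a KKT point if $\nabla f(x)-s\in\mathcal R(A^T)$ for some $s\ge0$ with $xs=0$.

ASSUMPTION 1. $\nabla f$ is locally Lipschitz on $\Gamma$, and the iterates lie in a compact set $\Gamma_0\subset F\cap\Gamma$.

ASSUMPTION 2. $f$ is subanalytic, i.e., its graph is a subanalytic subset of $\Gamma\times\mathbb R$.

The algorithms decrease $f$, so a compact initial level set can serve as $\Gamma_0$. If $F$ is a polytope contained in $\Gamma$, one can take $\Gamma_0=F$. Assumption 2 holds for analytic functions and for semialgebraic functions.

**Scaled gradients.** For $x\in F^0$, let $T_x=\mathcal N(AX)$, and let $P_x$ be the orthogonal projection onto $T_x$. The points of $F^0$ are the positive vectors $x(e+v)$ with $v\in T_x$. If $H$ is a $C^1$ function on a relatively open part of $F^0$, its scaled gradient $DH(x)\in T_x$ is the gradient at $0$ of $v\in T_x\mapsto H(x(e+v))$. Thus
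$$
Df(x)=P_xX\nabla f(x),\qquad D(x^\xi)=x^\xi P_x\xi .
$$
If $z=x(e+v)$, then $a\mapsto a/(e+v)$ maps $T_x$ onto $T_z$, and for $a\in T_x$,
$$
\frac{d}{d\theta}H\big(x(e+v+\theta a)\big)\Big|_{\theta=0}=DH(z)^T\frac{a}{e+v}. \tag{1}
$$

By Assumption 1 there are $L>0$ and $r_0>0$ with the following property: for every $x\in\Gamma_0\cap F^0$, the function $v\in T_x\mapsto f(x(e+v))$ has an $L$-Lipschitz gradient on $\|v\|\le r_0$. We fix such an $L$. If $f$ is $C^2$, any $L>\max_{\Gamma_0}\|X\nabla^2f(x)X\|$ will do.

**The two steps.** Given $x\in F^0\cap\Gamma$ and $\lambda>0$, the *affine scaling step* is
$$
x^+=x-\lambda X\,Df(x),
$$
and the *mirror step* is
$$
x^+=\operatorname{argmin}\Big\{\lambda\nabla f(x)^Tz+\sum_{i=1}^n\Big(\frac{z_i}{x_i}-\log z_i\Big)\ \Big|\ z\in F^0\Big\}.
$$

LEMMA 2.1. *Let $d=-\lambda Df(x)$ satisfy $\|d\|\le1/4$. Then both steps are well defined in $F^0$, and $x^+=x(e+v)$ with $v\in T_x$ and $\|v-d\|\le3\|d\|^2$.*

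PROOF. For affine scaling, $v=d$. For the mirror step, $v$ minimizes $-d^Tv+\sum(v_i-\log(1+v_i))$ on $T_x$. This function is strictly convex with compact level sets, and its minimizer satisfies $P_x(v/(e+v))=d$. The scalar product with $v$ gives $\|v\|/(1+\|v\|)\le\|d\|$, so $\|v\|\le\frac43\|d\|\le\frac13$. The bound follows from $v-d=P_x(v^2/(e+v))$. ∎

## 3. Main results.

ALGORITHM 3.1. *Data: $x^0\in F^0\cap\Gamma$, $\sigma\in(0,1)$, $\bar\lambda\in(0,2/L)$.*

> $k:=0$
>
> REPEAT
>
> Choose $\lambda_k\in(0,\bar\lambda]$ and one of the two steps from $x^k$, so that $x^+\in F^0\cap\Gamma$ and $f(x^+)\le f(x^k)-\sigma\lambda_k\|Df(x^k)\|^2$.
>
> $x^{k+1}:=x^+$, $k:=k+1$.

Since $Df$ is bounded on $\Gamma_0\cap F^0$, Lemma 2.1 shows that all steplengths below a fixed positive threshold are acceptable. Hence
$$
t_k=\sum_{i<k}\lambda_i
$$
tends to $+\infty$ if one uses a small constant steplength, or backtracking from $\bar\lambda$.

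THEOREM 3.2. *Let $(x^k)$ be generated by Algorithm 3.1 under Assumptions 1 and 2, with $t_k\to+\infty$. Then:*

(i) *$(x^k)$ converges to a KKT point $\bar x$ of* (P).

(ii) *There are an integer $r\in\{0,\dots,n\}$, nonzero pairwise orthogonal vectors $\nu_1,\dots,\nu_r\in\mathbb R^n$, and $\bar w\in\mathbb R^n$ such that*
$$
\log x^k=\bar w-\sum_{j=1}^r(\log_jt_k)\,\nu_j+o(1).
$$

(iii) *$\bar x$ has a zero component if and only if $r\ge1$. In this case $f(x^k)-f(\bar x)\sim\|\nu_1\|^2/t_k$.*

THEOREM 3.3. *There is an instance of* (P) *with $n=3$ and with $f$ convex and $C^\infty$ on an open convex set $\Gamma$, and there is a point $x^0$ with compact level set, such that every run of Algorithm 3.1 from $x^0$ with $\bar\lambda\le1$ and $t_k\to+\infty$ accumulates on a nontrivial segment.*

We add three comments on Theorem 3.2.

(a) All $n$ scales can occur. Take no equality constraints, $x^0=e$, and
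$$
f(x)=x_1+x_1x_2+\dots+x_1x_2\cdots x_n .
$$
Mirror steps with a small constant $\lambda$ stay in $[0,1]^n$ and satisfy
$$
1/x_i^{k+1}=1/x_i^k+\lambda\,x_1^k\cdots x_{i-1}^k\,(1+x^k_{i+1}+x^k_{i+1}x^k_{i+2}+\cdots).
$$
Induction on $i$ gives $x_1^k\approx1/t_k$ and $x_i^k\approx1/\log_{i-1}t_k$ for $i\ge2$. So the iterates of a polynomial problem need not converge at any polynomial rate.

(b) The objective need not be defined on all of $F$. For example, the Poisson objective $\sum_i(a_i^Tx-\beta_i\log a_i^Tx)$ is covered when $\beta_i>0$, $0\ne a_i\ge0$ and $\sum a_i>0$. One may add any nonnegative regularizer that is analytic near the orthant, convex or not.

(c) The conclusions also hold for a trajectory of $\dot x=-X\,Df(x)$ that starts in $F^0$ and stays in $\Gamma_0$, with the time in place of $t_k$. This is shown at the end of §6.

## 4. Two inequalities for definable functions.

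We shall divide subanalytic functions by monomials with real exponents. We therefore work in the structure $\mathbb R_{\rm an}^{\mathbb R}$, generated by the restricted analytic functions and all real powers, and call its sets and functions *definable*. This structure is o-minimal and polynomially bounded (Miller (1994)). We use the following standard facts; see van den Dries and Miller (1996).

- Bounded subanalytic subsets of $\mathbb R^N$ are definable. So is anything described by a first-order formula in definable objects, such as an infimum or a derivative.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function $\varphi:(0,\theta_0)\to(0,+\infty)$ is $C^1$ near $0$, and $\varphi(\theta)\sim c\,\theta^\mu$ as $\theta\to0$, for some $c>0$ and $\mu\in\mathbb R$.

In the last statement, the definable function $\theta\varphi'/\varphi$ has a limit in $[-\infty,+\infty]$, and this limit is $\mu$ by l'Hôpital's rule. Hence to each definable arc $z(\theta)$ in $F^0$ corresponds a vector $\mu\in\mathbb R^n$ such that, as $\theta\to0$,
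$$
\log z(\theta)=(\log\theta)\,\mu+O(1),\qquad u(\theta):=\frac{\theta z'(\theta)}{z(\theta)}\to\mu . \tag{2}
$$
Moreover $u(\theta)\in T_{z(\theta)}$, and $\theta\frac{d}{d\theta}H(z(\theta))=DH(z(\theta))^Tu(\theta)$ for every $C^1$ function $H$.

Cover $\Gamma_0$ by finitely many open balls whose closures lie in $\Gamma$. Let $U$ be the intersection of their union with $F^0$. By Assumption 2, the restriction of $f$ to $U$ is definable. In this section $H:U\to\mathbb R$ is any definable $C^1$ function.

The first lemma is a scaled form of the Bochnak-Łojasiewicz inequality.

LEMMA 4.1. *There is $c>0$ such that $\|DH(z)\|\ge c|H(z)|$ whenever $z\in U$ and $|H(z)|\le c$.*

PROOF. Otherwise there is a definable arc along which $0<|H|\le\theta$ and $\|DH\|<\theta|H|$. Then $|H(z(\theta))|\sim c\,\theta^p$ with $p\ge1$, so $DH^Tu/H\to p$. But $u(\theta)$ is bounded by (2), so $DH^Tu/H\to0$. ∎

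**Neutral subspaces.** For $z\in U$, define a seminorm on $\mathbb R^n$ by
$$
N_H(z,a)=\min\{\|u-a\|+|DH(z)^Tu|\ \mid\ u\in T_z\}.
$$
A subspace $V$ is *$\varepsilon$-neutral for $H$ at $z$* if $N_H(z,a)\le\varepsilon\|a\|$ for all $a\in V$. This means that a small translation of $\log z$ along $V$ almost preserves both feasibility and the value of $H$.

The next lemma is the approximate Euler identity. Its proof replaces a sequence by an arc with the same logarithmic direction, as in the theory of logarithmic limit sets (Alessandrini (2013)).

LEMMA 4.2. *Let $V$ be a subspace, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $\nu\in V^\perp$. There is $\delta_0\in(0,1)$ with the following property. Suppose that $z\in U$ satisfies*
$$
0<H(z)\le\delta_0,\qquad \|\Pi\log z-(\log H(z))\,\nu\|\le\delta_0|\log H(z)|,
$$
*and that $V$ is $H(z)^2$-neutral for $H$ at $z$. Then there is $u\in T_z$ such that*
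$$
\|u-\nu\|+\Big|\frac{DH(z)^Tu}{H(z)}-1\Big|\le H(z)^{\delta_0}. \tag{3}
$$

PROOF. Let $\chi(z)$ be the minimum over $u\in T_z$ of the left side of (3). Let $Z$ be the set of $z\in U$ at which $H>0$, $\chi>0$ and $V$ is $H^2$-neutral. On $Z$, define
$$
M(z)=\max\big\{1/\chi(z),\ \exp\|\Pi\log z-(\log H(z))\,\nu\|_\infty\big\}\ge1 .
$$
The second entry is a maximum of finitely many monomials in $(z,H(z))$. Hence $Z$ and $M$ are definable, and so is
$$
\bar M(\theta)=\inf\{M(z)\mid z\in Z,\ H(z)=\theta\}.
$$

Suppose the lemma fails for $\delta_0=1/j$, for every $j\ge2$. We obtain points $z_j\in Z$ with $\theta_j=H(z_j)\to0$ and $M(z_j)\le\theta_j^{-1/j}$. The domain of $\bar M$ then contains an interval $(0,\theta_0)$, and $\bar M(\theta)\sim c\,\theta^p$ for some $p$. Since $1\le\bar M(\theta_j)\le\theta_j^{-1/j}$, we have $p=0$. So there is a definable arc $z(\theta)$ in $Z$ with $H(z(\theta))=\theta$, along which $M$ is bounded.

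Take $\mu$ and $u(\theta)$ from (2). Then $DH^Tu=\theta$, and the bound on $M$ gives $\Pi\mu=\nu$. Thus $\mu-\nu\in V$, and neutrality provides $\tilde u(\theta)\in T_{z(\theta)}$ with
$$
\tilde u=\mu-\nu+O(\theta^2),\qquad DH^T\tilde u=O(\theta^2).
$$
Now $u-\tilde u\to\nu$ and $DH^T(u-\tilde u)/H\to1$. Hence $\chi(z(\theta))\to0$, which contradicts the bound on $M$. ∎

## 5. Perturbed scaled gradient methods.

In §§5 and 6, $(x^k)$ is a sequence in $\Gamma_0\cap F^0$. We write $T_k$ and $P_k$ for $T_{x^k}$ and $P_{x^k}$. All estimates are meant for large $k$.

Consider a subspace $V$, a definable $C^1$ function $H:U\to\mathbb R$, a number $\beta>0$, and a bounded sequence $h_k>0$ such that $\tau_k=\sum_{i<k}h_i\to+\infty$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and set
$$
w^k=\Pi\log x^k,\quad H_k=H(x^k),\quad \gamma^k=DH(x^k),\quad d^k=-h_k\gamma^k,\quad \varepsilon_k=\exp(-\beta\tau_k),
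$$
$$
B_k(R)=\{v\in T_k\mid\|v\|\le R\|d^k\|\}.
$$

DEFINITION 5.1. The data $(V,H,(h_k),\beta)$ form a *model* of $(x^k)$ if the following conditions hold.

(M1) $H_k\to0$ and $d^k\to0$.

(M2) There are points $y^k=x^k(e+v^k)$, with $v^k\in T_k$ and $v^k=d^k+O(\|d^k\|^2)$, such that
$$
\Pi(\log x^{k+1}-\log y^k)=O\big(h_k\varepsilon_k(1+\|\gamma^k\|)\big),\qquad H_{k+1}-H(y^k)=O\big(h_k\varepsilon_k(1+\|\gamma^k\|)^2\big).
$$

(M3) There is $\kappa<2$ such that, for each fixed $R$, the function $v\mapsto h_kH(x^k(e+v))$ has a $(\kappa+o(1))$-Lipschitz gradient on $B_k(R)$.

(M4) For each fixed $R$, $V$ is $O(\varepsilon_k)$-neutral for $H$ at the points $x^k(e+v)$, uniformly in $v\in B_k(R)$.

By (M1), all these points lie in $U$ for large $k$. In words, once the motion along $V$ is ignored, the sequence is a perturbed scaled gradient method for $H$. We fix a model until the end of Lemma 6.2.

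**A decreasing merit sequence.** The perturbations may make $H_k$ nonmonotone or negative. To correct this, set
$$
\eta_k=\varepsilon_k^{1/3},\qquad E_k=H_k+\eta_k,\qquad \Delta_k=E_k-E_{k+1}.
$$

LEMMA 5.2. *We have*
$$
\Delta_k\approx h_k(\|\gamma^k\|^2+\eta_k). \tag{4}
$$
*In particular, $E_k$ is eventually positive and decreases to $0$. Moreover:*

(i) *If $H_k<\eta_k$, then $w^{k+1}-w^k=O(\Delta_k/\sqrt{E_k})$.*

(ii) *If $H_k\ge\eta_k$, then $E_k\approx H_k=O(\|\gamma^k\|)$, $d^k=O(\sqrt{H_k})$, and*
$$
w^{k+1}-w^k=O(h_k\|\gamma^k\|)=O(\Delta_k/\|\gamma^k\|).
$$

PROOF. By (M1)–(M3), the difference $H_k-H(y^k)$ lies between $(1-\kappa/2-o(1))h_k\|\gamma^k\|^2$ and $(1+\kappa/2+o(1))h_k\|\gamma^k\|^2$. Since $(h_k)$ is bounded, $\eta_k-\eta_{k+1}\approx h_k\eta_k$. The second error in (M2) is $o(h_k(\|\gamma^k\|^2+\eta_k))$. This proves (4).

By (M2), $w^{k+1}-w^k=O(h_k(\|\gamma^k\|+\varepsilon_k))$. In case (i), use $\|\gamma^k\|+\varepsilon_k\le2(\|\gamma^k\|^2+\eta_k)/\sqrt{\eta_k}$ and $E_k<2\eta_k$. In case (ii), we have $H_k\le E_k\le2H_k$, and Lemma 4.1 gives $\varepsilon_k\le H_k=O(\|\gamma^k\|)$. Also $\|d^k\|^2=O(\Delta_k)=O(E_k)$ by (4). ∎

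**The limiting direction.** Let $\ell_k=-\log E_k$, which increases to $+\infty$. Since $\Delta_k/E_k\le\ell_{k+1}-\ell_k$, Lemma 5.2 gives
$$
w^{k+1}-w^k\to0,\qquad w^{k+1}-w^k=O(\ell_{k+1}-\ell_k). \tag{5}
$$
Hence the vectors $p^k=-w^k/\ell_k$ are bounded. Let $\nu\in V^\perp$ be *an accumulation point of $(p^k)$ of least norm*, and set $\rho_k=\|p^k-\nu\|$.

Take $\delta_0$ from Lemma 4.2, and let $\delta=\delta_0/2<1/2$. We call the index $k$ *near* if $\rho_k\le\delta$. Errors will be measured by
$$
\pi_k=E_k^{\delta-1}\Delta_k,\qquad\text{which satisfies}\qquad \sum_{i\ge k}\pi_i\le E_k^\delta/\delta . \tag{6}
$$

Suppose that $k$ is near and $H_k\ge\eta_k$. Let $z=x^k(e+v)$, with $v\in B_k(R)$ and $H_k/2\le H(z)\le2H_k$. Then $\log H(z)=-\ell_k+O(1)$, $\Pi\log z=w^k+o(1)$ and $\varepsilon_k\le H_k^3$. Together with (M4), this shows that Lemma 4.2 applies at $z$. It gives $u\in T_z$ with
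$$
u=\nu+O(H_k^\delta),\qquad DH(z)^Tu=H(z)\,\big(1+O(H_k^\delta)\big). \tag{7}
$$

LEMMA 5.3. *If $\nu=0$, then $(w^k)$ converges.*

PROOF. Let $k$ be near. If $H_k\ge\eta_k$, then (7) at $z=x^k$ gives $\|\gamma^k\|\ge cE_k^{1-\delta}$. So in both cases of Lemma 5.2, $w^{k+1}-w^k=O(\pi_k)$.

Choose a large $k$ with $\rho_k\le\delta/2$. If $k,\dots,l-1$ are near, then (6) gives $\|w^l\|\le\delta\ell_k/2+1\le\delta\ell_l$, so $l$ is near too. Hence all later indices are near, and $\sum\|w^{i+1}-w^i\|<\infty$. ∎

**Splitting the step.** Assume from now on that $\nu\ne0$. Set
$$
\xi=\nu/\|\nu\|^2,\qquad V'=V\oplus\mathbb R\nu ,
$$
and let $\Pi'$ be the orthogonal projection onto $V'^\perp$. Note that $\xi^T\nu=1$ and $(x^k)^\xi=\exp(\xi^Tw^k)$. We divide $H$ by the monomial $z^\xi$, normalized at $x^k$:
$$
\varphi_k(z)=(z/x^k)^{-\xi}H(z),\qquad D\varphi_k(z)=(z/x^k)^{-\xi}\big(DH(z)-H(z)P_z\xi\big). \tag{8}
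$$
The gradient step for $\varphi_k$ is given by
$$
q^k=D\varphi_k(x^k)=\gamma^k-H_kP_k\xi,\qquad \hat d^k=-h_kq^k,\qquad \hat y^k=x^k(e+\hat d^k).
$$

When $H_k\ge\eta_k$, Lemma 5.2 gives $q^k=O(\|\gamma^k\|)$. Fix any $R$ so large that $v^k,\hat d^k\in B_k(R)$ for these indices. By (M3) and (1), at the points $z=x^k(e+v)$ with $v\in B_k(R)$ we have
$$
DH(z)=O(\|\gamma^k\|),\qquad H(z)-H_k=O(h_k\|\gamma^k\|^2).
$$
So there is $\alpha=\alpha(R)>0$ such that $H_k/2\le H(z)\le2H_k$ at all these points, provided that
$$
H_k\ge\eta_k\qquad\text{and}\qquad h_k\|\gamma^k\|^2\le\alpha H_k . \tag{9}
$$
We call $k$ *regular* if (9) holds.

The next lemma shows that, for the function $\varphi_k$ and modulo $V'$, the actual step can be replaced by the step to $\hat y^k$.

LEMMA 5.4. *For near and regular indices $k$:*

(a) $\varphi_k(x^{k+1})-\varphi_k(\hat y^k)=O(h_k\|\gamma^k\|^2H_k^\delta)$.

(b) $\Pi'(\log x^{k+1}-\log\hat y^k)=O(h_k\|\gamma^k\|H_k^\delta)$.

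(c) $\xi^T(w^{k+1}-w^k)=-\|\xi\|^2h_kH_k+O(\pi_k)$.

(d) *The function $v\mapsto h_k\varphi_k(x^k(e+v))$ has a $(\kappa+o(1))$-Lipschitz gradient on $B_k(R)$.*

(e) *$V'$ is $O(H_k^\delta)$-neutral for $\varphi_k/H_k$ at the points $x^k(e+v)$, $v\in B_k(R)$.*

PROOF. We drop the index $k$, except in $H_k$. Let $z=x(e+v)$ with $v\in B(R)$. The monomial factor in (8) is $1+o(1)$, so $D\varphi(z)=O(\|\gamma\|)$. The vector $u$ of (7) satisfies $\xi^Tu=1+O(H_k^\delta)$, and therefore
$$
D\varphi(z)^Tu=O(H_k^{1+\delta}). \tag{10}
$$
Since $\xi$ is a fixed multiple of $\nu=u+O(H_k^\delta)$, and $H_k=O(\|\gamma\|)$, it follows that
$$
D\varphi(z)^T\xi=O(\|\gamma\|H_k^\delta),\qquad P_z\xi=\xi+O(H_k^\delta). \tag{11}
$$
We also record that
$$
\|d\|^2=O(h\|\gamma\|H_k^\delta),\qquad \varepsilon(1+\|\gamma\|)=O(\|\gamma\|H_k^2),\qquad \varepsilon(1+\|\gamma\|)^2=O(\|\gamma\|^2H_k). \tag{12}
$$
The first relation follows from $d=O(\sqrt{H_k})$. The other two follow from $\varepsilon\le H_k^3$ and $1+\|\gamma\|=O(\|\gamma\|/H_k)$.

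Let $a=v^k-\hat d=-hH_kP_x\xi+O(\|d\|^2)$. Then $a=O(\|d\|)$. By (11) and (12), uniformly in $v\in B(R)$,
$$
\frac{a}{e+v}=-hH_k\,\xi+O(h\|\gamma\|H_k^\delta).
$$
Integrate along the segment from $\hat d$ to $v^k$, using (1) and (11). This gives
$$
\varphi(y)-\varphi(\hat y)=O(h\|\gamma\|^2H_k^\delta),\qquad \Pi'(\log y-\log\hat y)=O(h\|\gamma\|H_k^\delta).
$$
The value $\varphi(z)$ depends only on $H(z)$ and $\Pi\log z$. So by (M2) and (12), replacing $y$ by $x^{k+1}$ preserves both estimates. This proves (a) and (b).

By (M2) and (12), $\xi^T(w^{k+1}-w^k)=-h\,\xi^T\gamma+O(h\|\gamma\|H_k^\delta)$. By (11) at $z=x$, we have $\xi^T\gamma=\|\xi\|^2H_k+O(\|\gamma\|H_k^\delta)$. Since $h\|\gamma\|=O(\Delta/E)$ by Lemma 5.2, we obtain (c).

The function in (d) is the product of $hH(x(e+v))$ and $(e+v)^{-\xi}$. The first factor and its gradient are $o(1)$ on $B(R)$. The second is $1+o(1)$, with bounded first and second derivatives. So (d) follows from (M3).

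For (e), it is enough to treat $\nu$ and the unit vectors of $V$, because $N$ is a seminorm. The vector $\nu$ is covered by (7) and (10). For a unit vector $a\in V$, (M4) gives $\tilde u\in T_z$ with $\tilde u-a=O(\varepsilon)$ and $DH(z)^T\tilde u=O(\varepsilon)$. As $\xi^Ta=0$, (8) gives $D\varphi(z)^T\tilde u/H_k=O(\varepsilon/H_k)=O(H_k^2)$. ∎

**The potential.** Define
$$
\Psi_k=\log\big(E_k\,(x^k)^{-\xi}\big)=-\ell_k-\xi^Tw^k,
$$
$$
\omega_k=\begin{cases}h_k(\|q^k\|^2+\eta_k)/E_k&\text{if $k$ is regular,}\\ \ell_{k+1}-\ell_k&\text{otherwise.}\end{cases}
$$

LEMMA 5.5. *There are positive constants $c$, $C$ and $K$ such that, for all large near indices $k$,*
$$
\Psi_k-\Psi_{k+1}\ge c\,\omega_k-C\pi_k, \tag{13}
$$
$$
\|\Pi'(w^{k+1}-w^k)\|^2\le C(\omega_k+\pi_k)(\ell_{k+1}-\ell_k), \tag{14}
$$
$$
\Psi_k\le-K\ \Longrightarrow\ \Psi_k-\Psi_{k+1}\ge c\,(\ell_{k+1}-\ell_k). \tag{15}
$$

PROOF. Suppose first that $k$ is not regular. Then either $H_k<\eta_k$, or $H_k\ge\eta_k$ and $\|\gamma^k\|\ge c\sqrt{E_k}$. In both cases Lemma 5.2 gives
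$$
w^{k+1}-w^k=O(\Delta_k/\sqrt{E_k})=o(\ell_{k+1}-\ell_k),
$$
and the three statements follow.

Now let $k$ be regular. We shall use the relations
$$
\|\gamma^k\|\le\|q^k\|+\|\xi\|H_k,\qquad h_kH_k=O(\Delta_k/E_k), \tag{16}
$$
of which the second comes from Lemma 5.2. By Lemma 5.4(d) and $\kappa<2$, we have $\varphi_k(\hat y^k)\le H_k-ch_k\|q^k\|^2$. Let $m_k=(x^{k+1}/x^k)^{-\xi}$. Lemma 5.4(a) and (16) then give
$$
m_kH_{k+1}=\varphi_k(x^{k+1})\le H_k-ch_k\|q^k\|^2+O(h_kH_k^{2+\delta}).
$$
Next, $m_k=1+O(h_k(\|q^k\|+H_k))$ and $\eta_k\|q^k\|\le\sqrt{\eta_k}\,(\|q^k\|^2+\eta_k)$. Hence
$$
m_k\eta_{k+1}\le\eta_k-ch_k\eta_k+o\big(h_k(\|q^k\|^2+\eta_k)\big).
$$
Add the two inequalities and divide by $E_k$. Since $h_kH_k^{1+\delta}=O(\pi_k)$ by (16), we get
$$
\exp(\Psi_{k+1}-\Psi_k)=m_kE_{k+1}/E_k\le1-c\,\omega_k+C\pi_k .
$$
This implies (13).

By Lemma 5.4(b) and (16),
$$
\|\Pi'(w^{k+1}-w^k)\|^2=O\big(h_k^2\|q^k\|^2+h_k^2H_k^{2+2\delta}\big)=h_kH_k\,O(\omega_k+\pi_k).
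$$
A further use of (16) gives (14).

To prove (15), apply Lemma 4.1 to the definable function $z\mapsto z^{-\xi}H(z)$. Its value at $x^k$ lies in $(0,\exp\Psi_k]$. So for a suitable $K$, the inequality $\Psi_k\le-K$ implies $\|q^k\|\ge cH_k$, and then $\gamma^k=O(\|q^k\|)$. By (M2) and (9), we also have $E_{k+1}\ge H(y^k)-O(H_k^3)\ge cE_k$. Using (4),
$$
\ell_{k+1}-\ell_k\le\Delta_k/E_{k+1}=O(\omega_k).
$$
Since $\pi_k=o(\ell_{k+1}-\ell_k)$, (15) follows from (13). ∎

## 6. Reduction of the dimension.

We still assume that $\nu\ne0$. So far $\nu$ is only an accumulation point of $(p^k)$. We now use its minimality: if the potential became very negative near $\nu$, the sequence $(p^k)$ would be driven to points of smaller norm.

LEMMA 6.1. *All large indices are near, $(\Psi_k)$ converges, and $\sum\omega_k<\infty$.*

PROOF. (a) *Consequences of minimality.* We have $\|p^k\|\ge\|\nu\|-o(1)$. We also have $-\Psi_k/\ell_k=\xi^T(\nu-p^k)$ and $\|p^k\|^2=\|\nu\|^2-2\nu^T(\nu-p^k)+\rho_k^2$. Therefore
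$$
-\Psi_k/\ell_k\le C\rho_k^2+o(1). \tag{17}
$$
By (5), $p^{k+1}=(\ell_k/\ell_{k+1})\,p^k+o(1)$. Hence $\|p^{k+1}-p^k\|=\|p^k\|-\|p^{k+1}\|+o(1)\le\rho_k+o(1)$, and
$$
\rho_{k+1}\le2\rho_k+o(1). \tag{18}
$$

(b) *There is $\bar\rho\in(0,\delta/2]$ such that, for large $k$, $\rho_k\le\bar\rho$ implies $\Psi_k>-K$.* The constants in this step do not depend on $\bar\rho$. Suppose that $\rho_k\le\bar\rho$ and $\Psi_k\le-K$, with $k$ large. We show by induction that $\rho_l\le2\bar\rho$ for all $l\ge k$.

Assume this for the indices $k,\dots,l-1$. Repeated use of (15) gives $\Psi_l\le-K-c(\ell_l-\ell_k)$. By (18), $\rho_l\le5\bar\rho$. So (17) yields
$$
1-\ell_k/\ell_l\le C\bar\rho^2. \tag{19}
$$
By (5),
$$
\ell_l\rho_l=\|w^l+\ell_l\nu\|\le\ell_k\rho_k+C(\ell_l-\ell_k).
$$
Thus $\rho_l\le\bar\rho+C\bar\rho^2\le2\bar\rho$ if $\bar\rho$ is small, which completes the induction. Consequently (19) holds for all $l>k$. If $C\bar\rho^2<1$, this contradicts $\ell_l\to+\infty$.

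(c) *Trapping.* Since $\nu$ is an accumulation point, we can choose a large $k$ for which $\Lambda=1+\ell_k\rho_k$ is an arbitrarily small fraction of $\ell_k$. Suppose that $\rho_i\le\bar\rho/3$ for $k\le i<l$. Then $\rho_l\le\bar\rho$ by (18), and $\Psi_l>-K$ by (b). Since $|\Psi_k|\le C\Lambda$, summing (13) and using (6) gives
$$
|\Psi_l|\le C\Lambda,\qquad \sum_{i=k}^{l-1}(\omega_i+\pi_i)\le C\Lambda . \tag{20}
$$
By (14) and the Cauchy-Schwarz inequality, $\|\Pi'(w^l-w^k)\|\le C\sqrt{\Lambda\ell_l}$. Now $w^l+\ell_l\nu=\Pi'w^l-\Psi_l\,\nu$ and $\|\Pi'w^k\|\le\Lambda$. Hence
$$
\rho_l\le C\Big(\Lambda/\ell_l+\sqrt{\Lambda/\ell_l}\Big)\le\bar\rho/3 ,
$$
by the choice of $k$.

By induction, all $l\ge k$ are near and satisfy (20). By (13), the sequence $\Psi_l+C\sum_{i\ge l}\pi_i$ is nonincreasing. It is bounded, so $(\Psi_l)$ converges. ∎

LEMMA 6.2. *If $\nu\ne0$, then $H_k\sim\|\nu\|^2/\tau_k$, and $\xi^T\log x^k+\log\tau_k$ converges. Moreover, $(x^k)$ has a model $(V',H',(h'_k),\beta')$ with $V'=V\oplus\mathbb R\nu$ and $\tau'_k\sim\|\nu\|^2\log\tau_k$.*

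PROOF. (a) *All large indices are regular.* By (4), $h_k\eta_k/E_k=O(\omega_k)$ whether or not $k$ is regular. So $\sum h_k\eta_k/E_k<\infty$. Given $k$, consider the indices $i\ge k$ with $\tau_i\le\tau_k+1$. Their steplengths $h_i$ add up to at least $1$, and they satisfy $\eta_i/E_i\ge\exp(-\beta/3)\,\eta_k/E_k$. It follows that $\eta_k/E_k\to0$. In particular $H_k\sim E_k$, and $H_k\ge\eta_k$ for large $k$.

A large index that is not regular therefore has $h_k\|\gamma^k\|^2>\alpha H_k$, and so $\omega_k\ge c\alpha$ by (4). There are only finitely many such indices. By (16),
$$
h_k\|\gamma^k\|^2/H_k=O(\omega_k+H_k)\to0 .
$$
Thus (9), and with it Lemma 5.4, holds for large $k$ *whatever the fixed radius $R$*.

(b) *Asymptotics.* Let $c_*=\lim\exp\Psi_k>0$, so that $H_k\sim c_*(x^k)^\xi$. Let $S_k=\|\xi\|^2\sum_{i<k}h_iH_i$. By Lemma 5.4(c) and (6), $\xi^Tw^k+S_k$ converges. Hence $H_k\sim c_1\exp(-S_k)$ for some $c_1>0$, and $S_k\to+\infty$. Since $h_kH_k\to0$,
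$$
\exp S_{k+1}-\exp S_k\sim\|\xi\|^2h_kH_k\exp S_k\sim c_1\|\xi\|^2h_k .
$$
Summing gives $\exp S_k\sim c_1\|\xi\|^2\tau_k$. As $\|\xi\|=1/\|\nu\|$, we conclude that $H_k\sim\|\nu\|^2/\tau_k$ and that $\xi^T\log x^k+\log\tau_k$ converges.

(c) *The new model.* Define
$$
H'(z)=\frac{z^{-\xi}H(z)}{c_*}-1,\qquad h'_k=c_*(x^k)^\xi h_k,\qquad \beta'=\frac{\delta}{2\|\nu\|^2}.
$$
The function $H'$ is definable and $C^1$ on $U$. We have $h'_k\sim h_kH_k\to0$, and so $\tau'_k\sim\|\nu\|^2S_k\sim\|\nu\|^2\log\tau_k$. It follows that $H_k^\delta=O(\varepsilon'_k)$.

The identity
$$
h'_kH'=h_k\varphi_k-h'_k
$$
shows that the new direction $-h'_k\gamma'^k$ is $\hat d^k$. Since $\hat d^k=O(\|d^k\|)$ and $H'(x^k)\to0$, condition (M1) holds. For the same reason, each new ball $B'_k(R)$ lies in $B_k(R_1)$ for some fixed $R_1$. So (M3) and (M4) follow from Lemma 5.4(d) and (e).

Finally, (16) gives $\|\gamma^k\|=O(H_k(1+\|\gamma'^k\|))$. Lemma 5.4(b) and (a) then become
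$$
\Pi'(\log x^{k+1}-\log\hat y^k)=O\big(h'_kH_k^\delta(1+\|\gamma'^k\|)\big),
$$
$$
H'(x^{k+1})-H'(\hat y^k)=O\big(h'_kH_k^\delta(1+\|\gamma'^k\|)^2\big).
$$
This is (M2), with the points $\hat y^k$. ∎

**Proof of Theorem 3.2.** The values $f(x^k)$ decrease to a finite limit $f^*$, and $\sum\lambda_k\|Df(x^k)\|^2<\infty$. Since $\lambda_k\le\bar\lambda$, we get $\lambda_kDf(x^k)\to0$. Therefore
$$
V=\{0\},\qquad H=f-f^*,\qquad h_k=\lambda_k,\qquad\beta=1
$$
is a model. Indeed, (M2) holds with $y^k=x^{k+1}$ by Lemma 2.1, (M3) holds with $\kappa=\bar\lambda L$, and (M4) is trivial.

Apply Lemma 6.2 as long as the limiting direction of the current model is nonzero. Each application adds to $V$ a vector orthogonal to it. So after $r\le n$ applications, with directions $\nu_1,\dots,\nu_r$, we reach a model whose limiting direction is zero. By Lemma 5.3, the component of $\log x^k$ orthogonal to $\nu_1,\dots,\nu_r$ converges.

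Let $\tau_k^{(j)}$ be the time of the $j$-th model. Then $\tau^{(1)}_k=t_k$ and $\tau_k^{(j+1)}\sim\|\nu_j\|^2\log\tau_k^{(j)}$. By induction, $\log\tau_k^{(j)}-\log_jt_k$ converges. Lemma 6.2 now shows that
$$
\nu_j^T\log x^k/\|\nu_j\|^2+\log_jt_k
$$
converges for each $j\le r$. This proves (ii).

Since $\log_{j+1}t_k=o(\log_jt_k)$, each component of $\log x^k$ has a limit in $[-\infty,+\infty]$. The sequence $(x^k)$ is bounded, so it converges to some $\bar x\in\Gamma_0$. We have $\bar x>0$ exactly when $\log x^k$ is bounded, that is, when $r=0$. The rate in (iii) is Lemma 6.2 for the first model.

It remains to check the KKT conditions, which follow from a standard averaging argument. We claim that
$$
\frac{e}{x^{k+1}}-\frac{e}{x^k}\in\lambda_k\big(\nabla f(\bar x)+o(1)\big)+\mathcal R(A^T). \tag{21}
$$
For a mirror step, this follows from the optimality condition that defines the step. For an affine scaling step, the left side equals $\lambda_ks^k/(e-\lambda_kDf(x^k))$, where
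$$
s^k=\nabla f(x^k)-A^T(AX_k^2A^T)^{-1}AX_k^2\nabla f(x^k).
$$
The matrices $A^T(AWA^T)^{-1}AW$ are bounded uniformly over all positive diagonal matrices $W$ (Stewart (1989)). So $(s^k)$ is bounded, and (21) follows from $\lambda_kDf(x^k)\to0$.

Sum (21) and divide by $t_k$. This shows that the distance from $\nabla f(\bar x)-e/(t_kx^k)$ to $\mathcal R(A^T)$ tends to zero. The vector $e/(t_kx^k)$ is positive, and its $i$-th component tends to zero if $\bar x_i>0$. Hence $\nabla f(\bar x)$ lies in the closure of
$$
\mathcal R(A^T)+\{s\ge0\mid\bar xs=0\}.
$$
This cone is polyhedral, hence closed, and so $\bar x$ is a KKT point. ∎

**The continuous trajectory.** To justify comment (c) of §3, sample the trajectory at the times $t_0=0$, $t_{k+1}=t_k+h_k$, where $h_k=\exp(-t_k)$. The derivative of $\log x$ is $-Df(x)$, which is bounded. Since $T_z$ is the image of $T_x$ under multiplication by $x/z$, the projection $P_x$ and the vector $Df(x)$ vary by $O(h_k)$ between consecutive samples.

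So the affine scaling step $y^k$ of length $h_k$ satisfies $\log x^{k+1}-\log y^k=O(h_k^2)$ and $f(x^{k+1})-f(y^k)=O(h_k^2)$. With $\beta=1$ we have $h_k^2=h_k\varepsilon_k$, and hence $(\{0\},f-f^*,(h_k),1)$ is a model. Relation (21) holds because $\frac{d}{dt}(e/x)-\nabla f(x)\in\mathcal R(A^T)$. The proof above therefore applies to the samples. Between samples, $\log x$ and $f$ vary by only $O(\exp(-t_k))$.

## 7. A convex example without convergence.

We now prove Theorem 3.3. The level curves of the objective will lean alternately to the left and to the right, as in the ill-behaved central paths of Gilbert, Gonzaga and Karas (2005). The notation in this section is independent of §§4–6.

PROOF. Take the constraint $x_1+x_2=2$, and write $z=x_1-1$ and $y=x_3$. For small $y>0$, define
$$
a(y)=\tfrac12\sin\log\log(1/y),\qquad p=z-a(y),\qquad G=\log y+p^2/10 .
$$
Let $f=\psi(G)$, where $\psi(G)=\exp(-\exp(-G))$, and let $f=0$ for $y\le0$. The domain is $\Gamma=\{|z|<3/2,\ y<y_0\}$, with $y_0$ small. On $\Gamma$ we have $|p|\le2$. Each derivative of $f$ is bounded by $\exp(-c/y)$ times a power of $1/y$, so $f$ is $C^\infty$.

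Below, $o(\cdot)$ refers to $y\to0$, uniformly in $z$. Note that $ya'(y)$ and $y^2a''(y)$ are $o(1)$.

*Convexity.* For $y>0$ and $u_1^2+u_2^2=1$, the second derivative of $f$ in the direction $(u_1,yu_2)$ of the $(z,y)$ plane is $\psi'(G)>0$ times
$$
\frac{u_1^2}{5}-u_2^2+o(1)+\big(\exp(-G)-1\big)\Big(\frac{pu_1}{5}+u_2+o(1)\Big)^2 .
$$
Suppose this is nonpositive along a sequence with $y\to0$. Since $\exp(-G)\to+\infty$, any limit of $(p,u_1,u_2)$ satisfies $u_2=-pu_1/5$ and $u_1^2(1/5-p^2/25)\le0$. As $|p|\le2$, this forces $u_1=u_2=0$, which is impossible. So $f$ is convex on $\Gamma$ if $y_0$ is small.

*The iterates.* Start with $y$ small and $p=0$. The initial level set is then compact in $\Gamma$. Let $\zeta=\lambda\psi'(G)$, which is $o(1)$ because $\lambda\le1$. Let
$$
\vartheta(z)=\big((1+z)^{-2}+(1-z)^{-2}\big)^{-1}.
$$
By Lemma 2.1, both steps satisfy
$$
z^+=z-\zeta\vartheta(z)\,p/5+O(\zeta^2),\qquad y^+=y\big(1-\zeta(1+o(1))\big).
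$$
Hence $a(y^+)-a(y)=o(\zeta)$, and
$$
p^+=\big(1-\zeta\vartheta(z)/5\big)\,p+o(\zeta). \tag{22}
$$
The function $\vartheta$ is bounded away from zero on $|z|\le3/4$. So if the initial $y$ is small enough, induction shows that $y_k$ decreases, $|p_k|\le1/4$ and $|z_k|\le3/4$.

If $y_k$ had a positive limit, we would have $\sum\zeta_k<\infty$ and $\zeta_k\ge c\lambda_k$, contrary to $t_k\to+\infty$. So $y_k\to0$ and $\sum\zeta_k=+\infty$. Then (22) gives $p_k\to0$. Finally, $\log\log(1/y_k)$ tends to $+\infty$ with increments that tend to zero. Hence $z_k=a(y_k)+p_k$ accumulates at every point of $[-1/2,1/2]$. ∎

**Concluding remarks.** For short step methods in the barrier metric, subanalyticity of the objective ensures that the iterates converge, while convexity and smoothness do not. The proof also describes how the limit is selected. On the time scale $t$ the method decreases $f$. On the scale $\log t$ it decreases the ratio of $f-f(\bar x)$ to a monomial, and so on for at most $n$ further scales. The last variables to settle may do so very slowly, although the objective gap is of order $1/t$.

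Steps that go a fixed fraction of the way to the boundary are not covered, and neither are exact line searches. For such steps the second-order terms in Lemma 5.4 need not be negligible. We also leave open the corresponding question for the log-determinant barrier in semidefinite programming, where the scalings do not commute.
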